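# On the solution of unbounded mixed complementarity problems without bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixed complementarity problem in $n$ variables is rewritten as the minimization of a $C^1$ function of $n+1$ variables on a box. The mapping is assumed to be $C^1$ and of class $P_*(\kappa)$, which covers monotone mappings and affine mappings with a sufficient matrix. We prove that stationary points correspond to solutions and that, whenever a solution exists, every sequence satisfying a standard sufficient-decrease condition is bounded. In the monotone and the affine cases the sequence converges. No bound on a solution, strict feasibility or Łojasiewicz-type hypothesis is needed. We also prove two negative results for reformulations that evaluate the mapping at one point. If their local minimizers solve all solvable monotone problems, their level sets are unbounded for every monotone problem with an unbounded solution set. If they are exact and semialgebraic, then, on unbounded boxes with $n\ge2$, they admit unbounded sufficient-decrease sequences for some solvable smooth monotone problem.

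**Keywords.** Mixed complementarity problem, reformulation, sufficient decrease, bounded sequences, Tikhonov regularization.

**AMS:** 90C33, 90C30

## 1 Introduction

Let $\Omega=\{x\in\mathbb R^n \mid a\le x\le b\}$, where $-\infty\le a_i<b_i\le\infty$, and let $F=(f_1,\dots,f_n)$ be continuously differentiable on a neighborhood of $\Omega$. A point $x\in\Omega$ solves the *mixed complementarity problem* (MCP) if

$$f_i(x)(z_i-x_i)\ge0\quad\text{for all } z\in\Omega,\ i=1,\dots,n. \tag{1}$$

One reformulates (1) as a minimization problem in order to hand it to a general-purpose solver. For this to work, stationary points must give solutions and the solver must generate a bounded sequence.

Andreani and Martínez [2] obtained both properties for bounded boxes and row-sufficient Jacobians, using a function with bounded level sets. They reduced unbounded problems to that case by adding a constraint $\|x\|_\infty\le L$. Their procedure is guaranteed to succeed when $F$ is monotone, or affine with a sufficient matrix, provided that $L$ exceeds the norm of some solution. At the end of their paper they asked whether something weaker than bounded level sets can make sufficient-decrease methods generate bounded sequences.

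We give a positive answer and use it to remove $L$ in both of their cases. Let $\Phi$ be $C^1$ on a closed convex set $W$, and let $\|\cdot\|$ be the Euclidean norm. We use the stationarity measure

$$\chi(\Phi,w)=\max\{-\langle\nabla\Phi(w),d\rangle \mid w+d\in W,\ \|d\|\le1\},$$

which is continuous in $w$ and vanishes exactly at stationary points (see [6]). A sequence $\{w^k\}\subset W$ will be called a *descent sequence* if $\Phi(w^k)$ is strictly decreasing and, for some $\sigma>0$ and all $k$,

$$\Phi(w^k)-\Phi(w^{k+1})\ge\sigma\,\chi(\Phi,w^k)\,\|w^{k+1}-w^k\|. \tag{2}$$

For $W=\mathbb R^N$, this is the descent condition of Absil, Mahony and Andrews [1]. We say that $\Phi$ has the *bounded-sequence property* if all its descent sequences are bounded, whatever the initial point and the value of $\sigma$.

Our main result is an explicit $C^1$ function $\Phi$ on $\Omega\times[0,\infty)$, computed from one value of $F$ and without parameters to be chosen, with the following property. If $F$ is a $P_*(\kappa)$ mapping, then a descent sequence whose limit points are stationary is bounded *if and only if the MCP has a solution*. In that case all its limit points give solutions and, if $F$ is monotone or affine, the whole sequence converges. The solution set may be unbounded. This is a result on global convergence only: $\Phi$ is very flat near its zeros, and we claim no rate of convergence.

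In Section 2 we show that neither bounded level sets nor semialgebraic formulas can give such a result. The reformulation is defined in Section 3, and its bounded-sequence property is proved in Section 4. Section 5 contains the consequences for minimization algorithms. Related work is discussed in Section 6.

## 2 Limits of the usual reformulations

A *pointwise reformulation* on $\Omega$ consists of a closed convex set $W\subset\mathbb R^N$ and of $C^1$ mappings $X:W\to\Omega$ and $\Psi:W\times\mathbb R^n\to\mathbb R$, all independent of $F$. Its objective function is

$$\Phi_F(w)=\Psi(w,F(X(w))).$$

Any number of auxiliary variables is allowed. The reformulation is *exact* if $\Psi\ge0$ and, for all $x\in\Omega$ and $y\in\mathbb R^n$, the system $X(w)=x$, $\Psi(w,y)=0$ has a solution $w\in W$ precisely when (1) holds with $y$ in place of $F(x)$. The reformulation of [2], the Fischer–Burmeister merit function on the nonnegative orthant and the function of Section 3 are all of this kind.

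The first result shows that the bounded-level-set property is incompatible with unbounded solution sets.

**Theorem 1.** *Consider a pointwise reformulation such that, for every solvable monotone MCP on $\Omega$, $X$ maps the local minimizers of the objective function to solutions. If $F$ is monotone and its solution set is unbounded, then every nonempty level set of $\Phi_F$ is unbounded.*

*Proof.* Suppose that $\{w\in W\mid\Phi_F(w)\le\theta\}$ is nonempty and lies in the interior of a closed ball $B$. Choose a solution $\bar x$ outside the compact set $X(W\cap B)$. For $\lambda>0$, the mapping $F_\lambda(x)=F(x)+\lambda(x-\bar x)$ is strongly monotone, and $\bar x$ is the only solution of its MCP.

As $\lambda\to0$, $\Phi_{F_\lambda}\to\Phi_F$ uniformly on $W\cap B$. So, for small $\lambda$, the minimum of $\Phi_{F_\lambda}$ on $W\cap B$ is attained in the interior of $B$. This gives a local minimizer $w$ with $X(w)\ne\bar x$, a contradiction. □

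The bounded-sequence property is weaker, but it cannot be achieved by an algebraic formula either. We use Puiseux's theorem with parameters (see [10]) in the following form. Let $G(z,\lambda)$ be a semialgebraic function on $D\times(0,1)$. Then there are a nonzero polynomial $\pi$ and a positive integer $m$ such that $U=\{z\in D\mid\pi(z)\neq0\}$ is open and, near each point of $U\times\{0\}$, either $G\equiv0$ or

$$G(z,\lambda)=\lambda^{\ell/m}\tilde G(z,\lambda^{1/m}),$$

where $\ell$ is an integer and $\tilde G$ is analytic and nonvanishing.

**Theorem 2.** *Let $n\ge2$ and let $\Omega$ be unbounded. Consider an exact pointwise reformulation in which $W$, $X$ and $\Psi$ are semialgebraic. Then there is a monotone $C^\infty$ mapping $F$ whose MCP is solvable and for which $\Phi_F$ has an unbounded descent sequence.*

*Proof.* After relabeling and reflecting coordinates, we may assume that $b_2=\infty$. By exactness,

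$$R_0(x)=\min\{\|w\|\mid w\in W,\ X(w)=x,\ \Psi(w,0)=0\}$$

is finite on $\Omega$. Let $D=\{(x,R)\mid x\in\operatorname{int}\Omega,\ R>R_0(x)\}$. For $z=(x,R)\in D$ and $\lambda\in(0,1)$, define

$$V(z,\lambda)=\min\{\Psi(w,\lambda e_1)\mid w\in W,\ X(w)=x,\ \|w\|\le R\},$$

and let $\omega(z,\lambda)$ be a semialgebraic selection of the minimizers. Then $V>0$ by exactness, and $V(z,\lambda)\to0$ as $\lambda\to0$.

Apply Puiseux's theorem, with a common $\pi$, to $V$ and to the components of $\omega$, which are bounded by $R$. On each compact subset of $U$ we obtain two facts. First, $\|\nabla_zV\|\le CV$ for some $C$ and all small $\lambda$. Second, $\omega(\cdot,\lambda)$ converges uniformly to a continuous mapping $\omega(\cdot,0)$.

We need a suitable curve in $U$. Let $R_1(x)$ be one plus the maximum of $R_0(x)$ and the real roots of $\pi(x,\cdot)$. This semialgebraic function is defined and continuous on $\operatorname{int}\Omega$ outside the zeros of some nonzero polynomial $\pi_1$. The leading coefficient of $\pi_1$ with respect to $x_2$ has no zeros on some small compact box in the other coordinates, lying strictly within their bounds. Over that box, $\pi_1\neq0$ for all large $x_2$. Hence there is a continuous curve $z(t)=(x(t),R_1(x(t)))\in U$, $t\ge0$, such that $x_2(t)\to\infty$ and $x_1(t)$ decreases strictly to some $s_\infty\in(a_1,b_1)$.

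Let $z=(x,R)$ be on this curve. For $w\in W$ close to $\omega(z,\lambda)$,

$$\Psi(w,\lambda e_1)\ge V\big(X(w),\max\{R,\|w\|\},\lambda\big),$$

with equality at $w=\omega(z,\lambda)$. Since $X$ is Lipschitz on bounded sets, there are constants $C_j>0$ such that

$$\chi\big(\Psi(\cdot,\lambda e_1),\omega(z(t),\lambda)\big)\le C_jV(z(t),\lambda) \tag{3}$$

for $t\in[j,j+1]$ and all sufficiently small $\lambda$.

Choose $t_k\uparrow\infty$ so finely that

$$C_{\lfloor t_k\rfloor}\|\omega(z(t_{k+1}),0)-\omega(z(t_k),0)\|\le\tfrac14,$$

and put $s_k=x_1(t_k)$. Next choose $\lambda_k\downarrow0$, and write $w^k=\omega(z(t_k),\lambda_k)$ and $V_k=V(z(t_k),\lambda_k)$. If $\lambda_k$ decreases fast enough, then (3) applies at $(t_k,\lambda_k)$ and

$$C_{\lfloor t_k\rfloor}\|w^{k+1}-w^k\|\le\tfrac12,\qquad V_{k+1}\le\tfrac12V_k,\qquad \sum_k\frac{\lambda_k}{(s_k-s_{k+1})^{j}}<\infty\ \text{ for every } j.$$

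Let $\vartheta$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$\varphi(s)=\sum_k(\lambda_k-\lambda_{k+1})\,\vartheta\Big(\frac{s-s_{k+1}}{s_k-s_{k+1}}\Big),\qquad F(x)=\varphi(x_1)e_1.$$

The mapping $F$ is $C^\infty$ and monotone, and it vanishes when $x_1=s_\infty$. Moreover, $\varphi(s_k)=\lambda_k$ and $\varphi'(s_k)=0$. So $\Phi_F(w^k)=V_k$ and, by (3),

$$\chi(\Phi_F,w^k)\|w^{k+1}-w^k\|\le\tfrac12V_k\le V_k-V_{k+1}.$$

Thus $\{w^k\}$ is a descent sequence. It is unbounded because $X(w^k)=x(t_k)$ is unbounded. □

Theorem 2 concerns the whole class (2). It does not exclude that a particular algorithm behaves well on a semialgebraic reformulation.

## 3 Reformulation of the unbounded MCP

The following is our only structural hypothesis. It says that $F$ is a $P_*(\kappa)$ mapping (see [9, 15]). The value of $\kappa$ need not be known.

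**Assumption A.** *There is $\kappa\ge0$ such that, for all $x,y\in\Omega$, the numbers $t_i=[f_i(x)-f_i(y)](x_i-y_i)$ satisfy*

$$\sum_it_i+4\kappa\sum_i(t_i)_+\ge0. \tag{4}$$

Here $t_+=\max\{t,0\}$. Monotone mappings satisfy (4) with $\kappa=0$. By a theorem of Väliaho [13], an affine mapping satisfies Assumption A if and only if its matrix is sufficient.

Taking difference quotients at interior points, and then limits, we see that (4) also holds for $t_i=p_i[F'(x)p]_i$, for all $x\in\Omega$ and $p\in\mathbb R^n$. The least admissible $\kappa$ is the same for a sufficient matrix and for its transpose [14]. Hence (4) holds for $t_i=p_i[F'(x)^Tp]_i$ as well.

With $\nu=1+4\kappa$, we always use (4) through the following immediate consequence:

$$\text{if } t_i\le u_i-v_i \text{ and } u_i,v_i\ge0 \text{ for all } i,\quad\text{then}\quad\sum_iv_i\le\nu\sum_iu_i. \tag{5}$$

The next lemma collects facts of a familiar type about Tikhonov regularization (compare [7, 15]).

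**Lemma 1.** *Suppose that Assumption A holds and that $\bar x$ solves the MCP. For each $\varepsilon>0$, the MCP defined by $F(x)+\varepsilon x$ has a unique solution $x(\varepsilon)$, and $\|x(\varepsilon)\|\le\rho:=(1+\nu)\|\bar x\|$. If $F$ is monotone or affine, $x(\varepsilon)$ converges as $\varepsilon\to0$.*

*Proof.* The regularized problem has a solution $x$ on the compact box $\Omega\cap[-\rho-1,\rho+1]^n$, which contains $\bar x$. Applying (1) to both problems,

$$[f_i(x)-f_i(\bar x)](x_i-\bar x_i)\le-\varepsilon x_i(x_i-\bar x_i)\le\varepsilon|\bar x_i||x_i-\bar x_i|-\varepsilon(x_i-\bar x_i)^2. \tag{6}$$

By (5), $\|x-\bar x\|\le\nu\|\bar x\|$. So the added bounds are inactive and $x$ solves the regularized problem on $\Omega$. Two solutions $x,y$ of that problem satisfy $t_i\le-\varepsilon(x_i-y_i)^2$, so they coincide by (5).

If $F$ is monotone, summing the first inequality in (6) gives $\|x(\varepsilon)\|\le\|\bar x\|$ for every solution $\bar x$. The limit points of $x(\varepsilon)$ are solutions and the solution set is closed and convex. Therefore $x(\varepsilon)$ tends to the solution of least norm. If $F$ is affine, $x(\varepsilon)$ is a bounded semialgebraic curve, so it has a limit. □

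We measure the error in the regularized problem by means of the weights

$$\alpha_i(t)=\begin{cases}t-a_i&\text{if } a_i>-\infty,\\ \sqrt{1+t^2}+t&\text{if } a_i=-\infty,\end{cases}\qquad \beta_i(t)=\begin{cases}b_i-t&\text{if } b_i<\infty,\\ \sqrt{1+t^2}-t&\text{if } b_i=\infty.\end{cases}$$

Each missing bound is thus replaced by an artificial bound $\pm\sqrt{1+x_i^2}$, which moves with $x_i$ and is never reached. For $w=(x,\varepsilon)\in W:=\Omega\times[0,\infty)$, define

$$g=F(x)+\varepsilon x,\qquad r_i=(g_i)_+\alpha_i(x_i)+(-g_i)_+\beta_i(x_i),\qquad h(x,\varepsilon)=\tfrac12\sum_ir_i^2 .$$

The function $h$ is $C^1$, and it vanishes if and only if $x$ solves the MCP defined by $F(x)+\varepsilon x$.

To write its derivatives, put

$$(s_i,m_i,m_i')=\begin{cases}(1,\ \alpha_i(x_i),\ \alpha_i'(x_i))&\text{if } g_i\ge0,\\ (-1,\ \beta_i(x_i),\ -\beta_i'(x_i))&\text{if } g_i<0,\end{cases}\qquad p_i=s_ir_im_i.$$

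Then $m_i'>0$, $r_i=|g_i|m_i$ and

$$\partial_\varepsilon h=\langle p,x\rangle,\qquad p_i\,\partial_{x_i}h=p_i[F'(x)^Tp]_i+\varepsilon p_i^2+r_i^3m_i'.$$

Under Assumption A, (5) therefore gives

$$\sum_ir_i^3m_i'\le\nu\sum_i(p_i\,\partial_{x_i}h)_+ . \tag{7}$$

Observe also that

$$x-s_i\min\{m_i,1\}e_i\in\Omega. \tag{8}$$

**Lemma 2.** *If Assumption A holds and the MCP is solvable, there is $C$ such that, on $W$,*

$$\varepsilon\|x-x(\varepsilon)\|^2\le C\sqrt h\quad\text{when }\varepsilon>0, \tag{9}$$

$$|\partial_\varepsilon h|\le C(1+\|x\|)^2\sqrt h, \tag{10}$$

$$h\le C(1+\|x\|)\,\chi(h(\cdot,\varepsilon),x). \tag{11}$$

*Proof.* Since $m_i\le C(1+\|x\|)$, (10) follows from the formula for $\partial_\varepsilon h$.

Let $z=x(\varepsilon)$ if $\varepsilon>0$ and $z=\bar x$ if $\varepsilon=0$, so that $\|z\|\le\rho$. Let $I$ be the set of indices for which either

$$g_i>0,\ a_i=-\infty,\ x_i\le-\rho-1,\qquad\text{or}\qquad g_i<0,\ b_i=\infty,\ x_i\ge\rho+1.$$

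For $i\in I$ we have $m_i\le1$, and hence $g_i(x_i-z_i)\le-|g_i|\le-r_i$.

For $i\notin I$ with $g_i\neq0$, we claim that

$$g_i(x_i-z_i)\le C_1r_i,\qquad m_i'\ge1/C_1,$$

where $C_1$ depends only on $\rho$. Suppose that $g_i>0$, the other case being symmetric. If $a_i$ is finite, then $x_i-z_i\le x_i-a_i=m_i$ and $m_i'=1$. Otherwise $x_i>-\rho-1$, and the functions $(t+\rho)/\alpha_i(t)$ and $1/\alpha_i'(t)$ are bounded on $[-\rho-1,\infty)$. This proves the claim.

Since $z$ solves the problem with parameter $\varepsilon$,

$$[f_i(x)-f_i(z)](x_i-z_i)\le g_i(x_i-z_i)-\varepsilon(x_i-z_i)^2 .$$

So, by (5),

$$\varepsilon\|x-z\|^2+\sum_{i\in I}r_i\le\nu C_1\sum_{i\notin I}r_i. \tag{12}$$

This implies (9).

Finally, suppose that $h>0$, and let $c$ denote positive constants independent of $(x,\varepsilon)$. By (12), some $j\notin I$ has $r_j\ge c\sqrt h$. The left-hand side of (7) is then at least $ch^{3/2}$, so $p_i\partial_{x_i}h\ge ch^{3/2}$ for some $i$. As $r_i\le\sqrt{2h}$, we get $s_im_i\partial_{x_i}h\ge ch$. By (8),

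$$\chi(h(\cdot,\varepsilon),x)\ge ch\min\{1,1/m_i\},$$

which gives (11). □

We can now define the reformulation. For $(h,\varepsilon)\neq(0,0)$, let

$$\delta=\exp(-1/h),\qquad q=\frac{\varepsilon}{\varepsilon+\delta},\qquad K=3-q-(2q-1)_+^2\sin^2(1/\varepsilon).$$

Here $\delta$ and $\delta/h$ are zero when $h=0$, and the last term of $K$ is zero when $q\le1/2$. Note that $1\le K\le3$. Put

$$P(x,\varepsilon)=\varepsilon^3+hK,$$

with $P=0$ when $h=\varepsilon=0$, and

$$\Gamma(t)=\int_0^t\exp\big(-\exp(s^{-2})\big)\,ds .$$

The problem that we associate with the MCP is

$$\text{Minimize }\ \Phi(x,\varepsilon)=\Gamma(P(x,\varepsilon))\quad\text{subject to}\quad a\le x\le b,\ \ \varepsilon\ge0. \tag{13}$$

The idea is the following. Regularization keeps $x$ bounded only if $\varepsilon$ is not reduced too early. The oscillating term creates many intervals of $\varepsilon$ on which $P$ is steep unless $h$ is small. By (2), a method that crosses them must reduce $P$ substantially. The function $\Gamma$ makes the admissible steps too short to jump over these intervals. The term $-q$ takes care of the region near $\varepsilon=0$, where the oscillation has to be switched off.

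Where $P>0$, write $P=Q(h,\varepsilon)$ and $B=1+4(2q-1)_+\sin^2(1/\varepsilon)\in[1,5]$. The function $Q$ is $C^1$ there, with

$$Q_h=K+\frac{Bq\delta}{h(\varepsilon+\delta)},\qquad Q_\varepsilon=3\varepsilon^2-\frac{Bh(1-q)}{\varepsilon+\delta}+(2q-1)_+^2\,\frac{h\sin(2/\varepsilon)}{\varepsilon^2}. \tag{14}$$

Since $\delta\le h$ and $(2q-1)_+\le q$,

$$1\le Q_h\le3+\frac5{\varepsilon+\delta},\qquad|Q_\varepsilon-3\varepsilon^2|\le\frac{5h}{\varepsilon+\delta}+\frac h{(\varepsilon+\delta)^2}. \tag{15}$$

Moreover, $\nabla_xP=Q_h\nabla_xh$ and $\partial_\varepsilon P=Q_\varepsilon+Q_h\partial_\varepsilon h$. Moving only $x$, or only $\varepsilon$, we obtain

$$\chi(P,w)\ge\max\big\{\chi(h(\cdot,\varepsilon),x),\ -\partial_\varepsilon P,\ \min\{\varepsilon,1\}\,\partial_\varepsilon P\big\}. \tag{16}$$

**Theorem 3.** *The function $\Phi$ is nonnegative and $C^1$ on $W$. Its zeros are the points $(x,0)$ such that $x$ solves the MCP. Under Assumption A, these are the only stationary points of (13).*

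*Proof.* The description of the zeros follows from $\varepsilon^3+h\le P\le\varepsilon^3+3h$. This also shows that either $h\ge P/4$ or $\varepsilon^3\ge P/4$. In both cases,

$$\varepsilon+\delta\ge\exp(-4/P)\quad\text{when }P>0.$$

So, by (15), $\|\nabla P\|\le C\exp(8/P)$ on bounded subsets of $\{P>0\}$. It follows that $\nabla\Phi=\Gamma'(P)\nabla P$ tends to zero as $w$ approaches a zero $w^*$. Also $P(w)=O(\|w-w^*\|)$, so $\Phi(w)=o(\|w-w^*\|)$. Thus $\Phi$ is $C^1$.

Now let $P(w)>0$. If $h>0$, then (7) gives an index with $p_i\partial_{x_i}h>0$, and $\chi(P,w)>0$ by (8) and (16). If $h=0$, then $\varepsilon>0$ and $\partial_\varepsilon P=3\varepsilon^2$, so again $\chi(P,w)>0$. Since $\Gamma'(P)>0$, the point $w$ is not stationary. □

## 4 The bounded-sequence property

By Theorem 3, the level sets of $\Phi$ are unbounded whenever the solution set is. The main result says that descent sequences are bounded nevertheless.

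**Theorem 4.** *Suppose that Assumption A holds and that the MCP is solvable. Let $w^k=(x^k,\varepsilon_k)$ be a descent sequence for (13). Then at least one of the following holds:*

*(a) $\sum_k\|w^{k+1}-w^k\|<\infty$;*

*(b) $\varepsilon_k>0$ for all large $k$, $\varepsilon_k\to0$ and $\|x^k-x(\varepsilon_k)\|\to0$.*

*In particular, $\{w^k\}$ is bounded. If $F$ is monotone or affine, it converges.*

*Proof.* The last two assertions follow from (a), (b) and Lemma 1.

A subscript $k$ indicates evaluation at $w^k$. Write $\chi_k=\chi(P,w^k)$ and $\Delta_k=\|w^{k+1}-w^k\|$. The letters $C$ and $c$ denote positive constants that may depend on the problem and on the sequence, but not on $k$. We have $0<P_{k+1}<P_k$ and $\varepsilon_k^3\le P_0$.

The function $\Gamma$ is convex and $\chi(\Phi,w^k)=\Gamma'(P_k)\chi_k$. So (2) implies

$$P_k-P_{k+1}\ge\sigma\chi_k\Delta_k. \tag{17}$$

The function $E(s)=\exp(s^{-2})$ is convex and decreasing. Hence

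$$\frac{\Gamma(t)}{\Gamma'(t)}=\int_0^t\exp(E(t)-E(s))\,ds\le\frac1{|E'(t)|}=\frac{t^3}2\exp(-t^{-2}).$$

The left-hand side of (2) is at most $\Gamma(P_k)$, so

$$\sigma\chi_k\Delta_k\le P_k^3\exp(-P_k^{-2}). \tag{18}$$

**Step 1. Lower bounds for $\chi$.** Consider a point with $0<P\le P_0$.

If $h\ge\varepsilon^3$, then $P\le4h$. By (11) and (16), $\chi(P,w)\ge cP/(1+\|x\|)$.

If $h<\varepsilon^3$, then $P\le4\varepsilon^3$, and (9) shows that $\|x\|\le R$ for some constant $R$. Fix a small $\eta>0$. When $h<\eta\varepsilon^6$, (10) and (15) give

$$\partial_\varepsilon P\ge3\varepsilon^2-Ch/\varepsilon^2-C\sqrt h/\varepsilon\ge\varepsilon^2,$$

provided that $\eta$ is small enough. Then $\chi(P,w)\ge c\varepsilon^3\ge cP^2$ by (16). When $h\ge\eta\varepsilon^6$, (11) and (16) give $\chi(P,w)\ge ch\ge cP^2$.

Altogether,

$$\chi_k\ge\frac{cP_k^2}{1+\|x^k\|}\ \text{ for all }k,\qquad \chi_k\ge\frac{cP_k}{1+\|x^k\|}\ \text{ if }\|x^k\|>R. \tag{19}$$

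**Step 2. Growth of the iterates and length of the steps.** If $P_k$ has a positive limit, (17) and (19) give

$$\Delta_k\le C(1+\|x^k\|)(P_k-P_{k+1}).$$

Then $1+\|x^k\|\le(1+\|x^0\|)\exp(CP_0)$, and (a) follows. From now on we assume that $P_k\to0$. Hence $h_k\to0$ and $\varepsilon_k\to0$.

By (18) and (19),

$$\Delta_k\le C(1+\|x^k\|)\exp(-P_k^{-2}). \tag{20}$$

In particular, $\|x^{k+1}\|\le C$ whenever $\|x^k\|\le R$. If $\|x^k\|>R$, then (17) and (19) give, for a constant $M>0$,

$$\frac{1+\|x^{k+1}\|}{1+\|x^k\|}\le1+M\Big(1-\frac{P_{k+1}}{P_k}\Big)\le\Big(\frac{P_k}{P_{k+1}}\Big)^M.$$

Therefore $(1+\|x^k\|)P_k^M$ is bounded. Using (20) again, we have, for all large $k$,

$$1+\|x^k\|\le CP_k^{-M},\qquad\Delta_k\le\exp(-9/P_k). \tag{21}$$

**Step 3. The derivative with respect to $\varepsilon$.** We claim that, for all large $k$ such that $h_k\ge\varepsilon_k^3$,

$$\chi_k\ge1\quad\text{if } q_k\le\tfrac12, \tag{22}$$

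$$\chi_k\ge\frac{P_k}{80\varepsilon_k}\quad\text{if } q_k\ge\tfrac14\text{ and }\sin(2/\varepsilon_k)\le-\tfrac12, \tag{23}$$

$$\chi_k\ge\frac{P_k}{40\varepsilon_k^2}\quad\text{if } q_k\ge\tfrac34\text{ and }\sin(2/\varepsilon_k)\le-\tfrac12. \tag{24}$$

We omit the index and take limits along these values of $k$. By (14),

$$-\partial_\varepsilon P\ge\frac{h(1-q)}{\varepsilon+\delta}-(2q-1)_+^2\frac{h\sin(2/\varepsilon)}{\varepsilon^2}-T,$$

where

$$T=3\varepsilon^2+3|\partial_\varepsilon h|+\frac{5\delta|\partial_\varepsilon h|}{h(\varepsilon+\delta)}.$$

Since $h\le P$, (10) and (21) give $|\partial_\varepsilon h|\le Ch^{-2M}$. As $\delta$ tends to zero faster than every power of $h$, the last term of $T$ is $o(h/(\varepsilon+\delta))$.

Suppose that $q\le3/4$. Then $\varepsilon+\delta\le4\delta$, so all of $T$ is $o(h/(\varepsilon+\delta))$. If, in addition, $q\le1/2$ or $\sin(2/\varepsilon)\le0$, we obtain

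$$-\partial_\varepsilon P\ge\frac h{5(\varepsilon+\delta)}.$$

The right-hand side is at least $h/(10\delta)\ge1$ when $q\le1/2$, and at least $h/(20\varepsilon)$ when $q\ge1/4$.

Suppose now that $q\ge3/4$. By (9), $(1+\|x\|)^2\le C(1+\sqrt h/\varepsilon)$. So, by (10) and $h\ge\varepsilon^3$,

$$|\partial_\varepsilon h|\le C(\sqrt h+h/\varepsilon)\le Ch\varepsilon^{-3/2}.$$

Also $3\varepsilon^2\le3h/\varepsilon$. Thus $T=o(h/\varepsilon^2)$. If $\sin(2/\varepsilon)\le-1/2$, it follows that

$$-\partial_\varepsilon P\ge\frac h{8\varepsilon^2}-T\ge\frac h{10\varepsilon^2}.$$

Together with (16) and $h\ge P/4$, these estimates prove (22)–(24).

If $q_k\le1/2$ and $k$ is large, then $\varepsilon_k^3\le\varepsilon_k\le\delta_k\le h_k$, so (22) applies. Consequently, if $q_k\le1/2$ for all large $k$, (17) gives (a). It remains to prove (b) when $q_k>1/2$ infinitely often.

**Step 4. The cost of reducing $\varepsilon$.** When $\varepsilon_i>0$, put $\tau_i=1/\varepsilon_i$. Call an index $i$ *admissible* if $\varepsilon_i>0$ and

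$$P_i\log\tau_i\le11/4.$$

Every large admissible index satisfies

$$q_i\ge\tfrac14,\qquad\Delta_i\le\varepsilon_i^3,\qquad\varepsilon_{i+1}>0,\qquad|\tau_{i+1}-\tau_i|\le\tfrac1{10}. \tag{25}$$

Indeed, $q_i<1/4$ would imply $K_i>11/4$ and $\delta_i>\varepsilon_i$. The latter means that $h_i\log\tau_i>1$, contradicting admissibility. The second assertion follows from (21) and $\varepsilon_i\ge\exp(-3/P_i)$, and it implies the last two.

Let $l\le k$, with $l$ large and $\varepsilon_l>0$. Suppose that

$$\text{every } i \text{ with } l\le i<k \text{ is admissible and satisfies } h_i\ge\varepsilon_i^3. \tag{26}$$

We claim that there is $\gamma\in(0,1]$, depending only on $\sigma$, such that

$$P_k\,\psi(\tau_k)\le1.05\,P_l\,\psi(\tau_l) \tag{27}$$

for $\psi(\tau)=\log\tau$ and for $\psi(\tau)=\tau^\gamma$. If also $q_i\ge3/4$ for $l\le i<k$, we claim (27) for $\psi(\tau)=\tau^3$ as well.

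If $\tau_k\le\tau_l+\pi$, this is clear, because $P_k\le P_l$ and $\psi(\tau+\pi)/\psi(\tau)\to1$. So assume that $\tau_k>\tau_l+\pi$.

Let $A=\{\tau\mid\sin2\tau\le-3/4\}$, and let $J_i$ be the interval with endpoints $\tau_i$ and $\tau_{i+1}$. If $J_i$ meets $A$, then $\sin2\tau_i\le-1/2$ by (25). Moreover,

$$\Delta_i\ge|\varepsilon_{i+1}-\varepsilon_i|\ge\tfrac12\varepsilon_i^2|J_i|.$$

By (17), $\log(P_i/P_{i+1})\ge\sigma\chi_i\Delta_i/P_i$. Hence, whether or not $J_i$ meets $A$, (23) gives

$$\log\frac{P_i}{P_{i+1}}\ge\frac\sigma{320}\int_{A\cap J_i}\frac{d\tau}\tau. \tag{28}$$

If $q_i\ge3/4$, (24) gives in the same way

$$\log\frac{P_i}{P_{i+1}}\ge\frac\sigma{80}\,|A\cap J_i|. \tag{29}$$

The intervals $J_l,\dots,J_{k-1}$ cover $[\tau_l,\tau_k]$. Divide $[\tau_l,\tau_k]$ into pieces with lengths between $\pi$ and $2\pi$. The set $A$ is $\pi$-periodic and has positive measure, so it occupies at least a fixed fraction of each piece. On each piece, $1/\tau$ varies by a bounded factor. Summing (28), we therefore find $\gamma\in(0,1]$, depending only on $\sigma$, with

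$$P_k\le P_l(\tau_l/\tau_k)^\gamma.$$

When (29) applies to all the indices, we also get, after reducing $\gamma$ if necessary,

$$P_k\le P_l\exp(-\gamma(\tau_k-\tau_l)).$$

The functions $\tau^{-\gamma}\log\tau$ and $\tau^3\exp(-\gamma\tau)$ are decreasing for large $\tau$. This proves (27) in all three cases.

**Step 5. Conclusion.** Choose $k_0$ with $q_{k_0}>1/2$, so large that all the preceding estimates hold from $k_0$ on. Then $\varepsilon_{k_0}>\delta_{k_0}$ and $K_{k_0}<5/2$. Therefore

$$P_{k_0}\log\tau_{k_0}\le\varepsilon_{k_0}^3\log\tau_{k_0}+\tfrac52\le2.6 .$$

We prove by induction that every $k\ge k_0$ is admissible. Suppose that $k_0,\dots,k-1$ are admissible, and let $l\in[k_0,k]$ be the least index for which (26) holds. If $l>k_0$, then $h_{l-1}<\varepsilon_{l-1}^3$, and (25) gives

$$P_l\le P_{l-1}\le4\varepsilon_{l-1}^3\le5\varepsilon_l^3. \tag{30}$$

Thus $P_l\log\tau_l\le2.6$, whether $l=k_0$ or $l>k_0$. By (27), $P_k\log\tau_k\le2.73$, so $k$ is admissible.

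With the same choice of $l$, (27) for $\psi(\tau)=\tau^\gamma$ and (30) give

$$P_k\tau_k^\gamma\le1.05\max\{P_{k_0}\tau_{k_0}^\gamma,5\}\quad\text{for all }k\ge k_0.$$

Hence $\delta_k\le\exp(-1/P_k)\le\exp(-c\tau_k^\gamma)=o(\varepsilon_k)$, which means that $q_k\to1$.

Choose $k_1\ge k_0$ such that $q_k\ge3/4$ for all $k\ge k_1$. Repeating the last argument with $k_1$ in place of $k_0$ and $\psi(\tau)=\tau^3$, we get

$$P_k\tau_k^3\le1.05\max\{P_{k_1}\tau_{k_1}^3,5\}\quad\text{for all }k\ge k_1.$$

So $h_k\le P_k\le C\varepsilon_k^3$. By (9),

$$\|x^k-x(\varepsilon_k)\|^2\le C\sqrt{\varepsilon_k}\to0,$$

and (b) holds. □

## 5 Consequences for minimization algorithms

Condition (2) holds for every method that takes Armijo steps along feasible descent directions satisfying

$$-\langle\nabla\Phi(w^k),d^k\rangle\ge c\,\chi(\Phi,w^k)\|d^k\|$$

with a fixed $c>0$.

It also holds for the projected gradient method with the Armijo rule along the projection arc and bounded step parameters. Indeed, a projected gradient step $d$ minimizes $\langle\nabla\Phi(w),\cdot\rangle$ among the feasible steps of norm at most $\|d\|$. Thus

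$$-\langle\nabla\Phi(w),d\rangle\ge\chi(\Phi,w)\min\{\|d\|,1\}.$$

The steps are bounded, because each one decreases $\Phi$ by at least a fixed multiple of $\|d\|^2$. The limit points of this method are stationary [4].

Proximal and block methods are often analyzed through the conditions of Attouch, Bolte and Svaiter [3]. For (13), these imply that, for some $c_1,c_2>0$ and all $k$,

$$\Phi(w^k)-\Phi(w^{k+1})\ge c_1\|w^{k+1}-w^k\|^2,\qquad\chi(\Phi,w^{k+1})\le c_2\|w^{k+1}-w^k\|. \tag{31}$$

The next theorem covers both families.

**Theorem 5.** *Suppose that Assumption A holds. Let $w^k=(x^k,\varepsilon_k)\in W$ be either a descent sequence for (13) all of whose limit points are stationary, or a sequence satisfying (31).*

*(i) If the MCP has a solution, then $\{w^k\}$ is bounded, $\varepsilon_k\to0$ and every limit point of $\{x^k\}$ solves the MCP. If, in addition, $F$ is monotone or affine, $\{x^k\}$ converges to a solution.*

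*(ii) If the MCP has no solution, then $\|x^k\|\to\infty$.*

*Proof.* Under (31), $\Delta_k=\|w^{k+1}-w^k\|\to0$, so limit points are stationary in this case too. In both cases $\{\varepsilon_k\}$ is bounded. If there is no solution, Theorem 3 shows that there are no limit points, which proves (ii). For descent sequences, (i) follows from Theorems 3 and 4.

It remains to prove boundedness and convergence in (i) under (31). If some $\Delta_k=0$, then $w^{k+1}$ is stationary, so $\Phi(w^{k+1})=0$ and the sequence is constant from there on. Otherwise, let

$$S=\{k\ge1\mid\Delta_k\ge\Delta_{k-1}/2\}.$$

If $S$ is finite, the sequence has finite length. If $S$ is infinite, let $k<k'$ be consecutive elements of $S$. Then $\|w^j-w^k\|\le2\Delta_k$ for $k\le j\le k'$, and $\chi(\Phi,w^k)\le2c_2\Delta_k$. Therefore

$$\Phi(w^k)-\Phi(w^{k'})\ge c_1\Delta_k^2\ge\frac{c_1}{4c_2}\,\chi(\Phi,w^k)\|w^{k'}-w^k\| .$$

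So $\{w^k\}_{k\in S}$ is a descent sequence, and Theorem 4 applies to it. Since $\Delta_k\to0$, its boundedness and convergence pass to the whole sequence. □

As an example, consider the KKT system of a convex program with $C^2$ data. It is a monotone MCP. If it is solvable and the equality constraints are linearly dependent, the set of multipliers is unbounded. By Theorem 1, no pointwise reformulation of the kind considered there has bounded level sets on this problem. Still, every method covered by Theorem 5, applied to (13), converges to a KKT point from any initial point.

## 6 Final remarks

The level-set results closest to ours require more than solvability. The procedure of [2] needs a bound on a solution. The penalized Fischer–Burmeister function [5] has bounded level sets for monotone problems under strict feasibility, which forces the solution set to be bounded. Theorem 1 shows that some such restriction is unavoidable in that approach.

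Particular algorithms that converge on every solvable monotone problem are well known; see, for example, Solodov and Svaiter [11]. The use of the regularization parameter as a variable is also known from regularized Newton methods such as that of Sun [12], where the algorithm controls the parameter by a special rule. In (13) this control is built into the objective function, so that it is imposed on every sufficient-decrease method. We know of no earlier reformulation with this guarantee for all solvable monotone $C^1$ problems.

The general convergence theorems of [1, 3] require analyticity or a Kurdyka–Łojasiewicz inequality, and they do not exclude divergence to infinity. Josz [8] proved boundedness of the gradient method with small steps for definable functions whose continuous gradient trajectories are bounded. Theorem 4 uses no definability and allows every $\sigma>0$. Flat oscillating functions appear in [1] as counterexamples to convergence, whereas here oscillation is what keeps the iterates under control.

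The proof of alternatives (a) and (b) in Theorem 4 uses only the boundedness of the curve $x(\varepsilon)$ and the inequalities (9)–(11). So it gives the bounded-sequence property for the function $\Gamma(P)$ built from any nonnegative $C^1$ family $h$ with these properties, on any closed convex set.

Two questions remain. Assumption A implies both the row-sufficiency hypothesis and Assumption 1 of [2], and we do not know whether those two weaker hypotheses allow a result like Theorem 5. Also, the flatness of $\Gamma$ makes (13) unsuitable for direct use in floating-point arithmetic. Theorem 2 rules out a semialgebraic substitute for the whole class (2), but a better scaled function may exist for a narrower class of methods.
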